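# EXACT CONVERGENCE RATE AND LIMIT DISTRIBUTION OF BALANCED REPEATED REPLICATION VARIANCE ESTIMATORS FOR SAMPLE QUANTILES

Claude

*Autonomous unpublished manuscript*

Balanced repeated replication (BRR) is known to give consistent variance estimators for sample quantiles. We determine how accurate they are. The sample is stratified and has $n$ primary units, each of weight $O(1/n)$, drawn with replacement or by one-stage simple random sampling without replacement. The replicates multiply the weights by bounded factors. Under local smoothness, nondegeneracy and weak tail conditions, the estimator from any balanced plan agrees up to $o_p(n^{-1/4})$ with a plug-in formula based on a Gaussian kernel density estimator. Under a further local variance condition, its relative error has exact order $n^{-1/4}$ and an explicit normal limit. The limit depends on the size of the weight perturbations but not on how they are balanced, and it yields the efficiency of BRR relative to Woodruff's method. Under the same conditions, with two independently drawn units per stratum, $m$ suitably chosen half-samples give the same limit when $m/n^{1/2}\to\infty$, whereas no set of $o(n^{1/2})$ half-samples attains the rate.

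*AMS subject classifications.* Primary 62D05; secondary 62G09, 62G20, 62G30.

*Key words and phrases.* Bahadur–Kiefer representation, balanced half-samples, Fay's method, partial balancing, random subsampling, Woodruff's method.

**1. Introduction.** Standard errors of survey medians and other quantiles are often computed from replicate weights. The balanced half-samples of McCarthy (1969) were extended to larger strata by Gurney and Jewett (1975) and Wu (1991), and Fay's modification [Judkins (1990)] perturbs the weights without deleting any unit. These are the *balanced repeated replication* (BRR) methods. Their main competitor is derived from the confidence interval of Woodruff (1952); see Francisco and Fuller (1991).

For smooth functions of means, the consistency of BRR is due to Krewski and Rao (1981). For quantiles it was proved by Shao and Wu (1992), who treated every balanced set of subsamples in stratified simple random sampling. Shao and Rao (1994) extended the result to multistage samples, and Rao and Shao (1999) to Fay's method. Grouped and partially balanced plans were studied by Lee (1972), Rao and Shao (1996) and Valliant (1996). Dey and Chaudhuri (2024) give a recent first-order theory for survey quantiles. To our knowledge, neither an exact rate nor a limit distribution is available for the BRR variance estimator of a quantile. Consistency does not tell us whether a small balanced plan is as good as complete enumeration, or how many replicates are needed. Nor does it decide between BRR and Woodruff's method. Shao and Wu noted that the simulations of Kovar, Rao and Wu (1988) had left this comparison unsettled.

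More is known about the bootstrap for i.i.d. data. Hall and Martin (1988) showed that its quantile variance estimator has an asymptotically normal relative error of order $n^{-1/4}$. Liu and Yang (2012) obtained the analogue for importance sampling, and Cheung and Lee (2005) obtained faster rates from smaller resamples. These results use the full resampling distribution. A balanced plan may have only about $n$ replicates, and nothing is specified about it beyond second moments.

We show that second moments are enough. Under the conditions below, we identify the second-order term of the BRR estimator, derive its limit distribution, and answer the three questions above.

We begin with the sampling design. All quantities depend on an index $k\to\infty$, which is suppressed. There are $L$ strata, with $L$ bounded or not. From stratum $h$ we draw $n_h\ge2$ primary sampling units (psu's), and $n=\sum_hn_h$. Psu $(h,i)$ supplies observations $y_{hij}$ with positive weights $w_{hij}$, summarized by
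$$M_{hi}(x)=\sum_jw_{hij}I(y_{hij}\le x).$$
Strata are sampled independently, under one of two schemes.

(I) $M_{h1},\dots,M_{hn_h}$ are i.i.d. for each $h$.

(II) $M_{h1},\dots,M_{hn_h}$ are successive equal-probability draws without replacement from a fixed list of $N_h$ such functions.

Scheme (I) covers multistage sampling in which psu's are drawn with replacement, possibly with unequal probabilities, and subsampled independently. Scheme (II) covers one-stage sampling of elements or clusters. Put $f_h=0$ under (I) and $f_h=n_h/N_h$ under (II). Let
$$F(x)=E\sum_{h,i}M_{hi}(x),\qquad \hat M=\sum_{h,i}M_{hi}(\infty),\qquad \hat F(x)=\hat M^{-1}\sum_{h,i}M_{hi}(x),$$
with the weights scaled so that $F(\infty)=1$. For fixed $0<p<1$, the parameter is $\theta=F^{-1}(p)=\inf\{x:F(x)\ge p\}$ and its estimator is $\hat\theta=\hat F^{-1}(p)$.

Next we describe the replicates. A *plan* $\mathbf T$ is a nonrandom list of $m$ vectors $a=(a_{hi})\in\mathbb R^n$ such that
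$$-1\le a_{hi}\le\tau,\qquad \sum_ia_{hi}=0,\qquad \sum_ia_{hi}^2=n_h\lambda_h,\tag{1.1}$$
where $\tau$ is a constant and $\lambda_h$ does not depend on $a$. Let $\hat\theta_a$ be the sample quantile computed with the weights $(1+a_{hi})w_{hij}$, and let $E_*$ denote the average over $a\in\mathbf T$. The variance estimators are
$$v_R=\frac n\lambda E_*(\hat\theta_a-\hat\theta)^2,\qquad \tilde v_R=\frac n\lambda E_*(\hat\theta_a-E_*\hat\theta_a)^2,\tag{1.2}$$
where $\lambda>0$ is a scale factor with $\lambda^{-1}=O(1)$.

Retaining a subset $\mathbf s_h$ of $r_h\ge n_h/\tau$ psu's in each stratum corresponds to $a_{hi}=(n_h/r_h)I(i\in\mathbf s_h)-1$ and $\lambda_h=(n_h-r_h)/r_h$. Shrinking these vectors by a factor, which may depend on $h$, gives Fay's method and the rescaled methods.

Let $\Lambda$ be the largest eigenvalue of $\Gamma=E_*aa^\top$. The plan is *balanced* if, for all $h$ and $h'$, $E_*a_{hi}a_{h'j}$ is the same for all $i,j$ with $(h,i)\ne(h',j)$. This includes the balanced subsampling of Shao and Wu (1992). By (1.1), $\Gamma$ is then block diagonal with nonzero eigenvalues $\lambda_hn_h/(n_h-1)$. Hence
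$$\Lambda=O(1)\quad\text{for every balanced plan.}\tag{1.3}$$

Section 2 gives a Bahadur-type representation whose remainder is bounded uniformly over the replicates. The main result, a second-order representation of $v_R$ and $\tilde v_R$, is Theorem 3.1. Section 4 contains the limit distribution, the application to the model of Shao and Wu, and the comparison with Woodruff's method. Section 5 concerns the number of replicates. The ordinary jackknife and bootstrap variance estimators are not covered.

To state the conditions, write $x_u=\theta+un^{-1/2}$ and $U_{hi}(x)=M_{hi}(x)-pM_{hi}(\infty)$.

CONDITION 1. $n\to\infty$, and $0<M_{hi}(\infty)\le b_0/n$ for a constant $b_0$.

CONDITION 2. There are constants $0<b_1\le b_2$ and numbers $g\in[b_1,b_2]$ and $\eta\to0$ such that
$$\big|n^{1/2}[F(x_u)-p]-gu\big|\le\eta(1+|u|)\quad\text{for }|u|\le\log n.$$

CONDITION 3. $P\{\max_{a\in\mathbf T}|\hat\theta_a-\theta|>n^K\}\to0$ for some constant $K>0$.

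Define
$$V_h=\tfrac12E[U_{h1}(\theta)-U_{h2}(\theta)]^2,\qquad \sigma^2=n\sum_hn_h\lambda_hV_h,\qquad v=\frac{\sigma^2}{\lambda g^2}.\tag{1.4}$$
When $\lambda_h=\lambda(1-f_h)$, $v$ is the asymptotic variance of $n^{1/2}(\hat\theta-\theta)$.

CONDITION 4. $\eta=o(n^{-1/4})$ and $\liminf v>0$.

CONDITION 5. There are numbers $\gamma$, bounded away from 0 and $\infty$, such that for all fixed $u<u'$,
$$n^{3/2}\operatorname{Var}\sum_{h,i}[M_{hi}(x_{u'})-M_{hi}(x_u)]-\gamma(u'-u)\to0.$$

Condition 2 allows $F$ to be a step function. It holds with $g=F'(\theta)$ and $\eta=o(n^{-1/4})$ if $F'(\theta)\in[b_1,b_2]$ and $F'$ is Hölder continuous of order greater than $1/2$ near $\theta$, uniformly in $k$. Condition 3 is automatic when $m$ grows at most polynomially in $n$; see the remarks after Theorem 2.1. Under Conditions 1, 2 and 4, $\sigma$ and $\lambda$ are bounded away from 0 and $\infty$. Sufficient conditions for Condition 5 are given in Section 4.1.

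**2. A Bahadur-type representation for replicate quantiles.** In this section $a$ ranges over $\mathbf T\cup\{0\}$, with $\hat\theta_0=\hat\theta$. The $L^q$ norm is written $\|\cdot\|_q$. Positive constants $c$ and $C$ may depend on $q$, but not on $k$ or $a$. Inequalities are asserted for large $k$. Put $\ell=\lfloor\log n\rfloor$ and
$$S_a(x)=\sum_{h,i}(1+a_{hi})U_{hi}(x),\qquad X_a=n^{1/2}[S_a(\theta)-F(\theta)+p],$$
$$B_a(u)=n^{3/4}[S_a(x_u)-S_a(\theta)-F(x_u)+F(\theta)].$$
The function $S_a$ is nondecreasing and right continuous, $ES_a=F-p$, and $\hat\theta_a=\inf\{x:S_a(x)\ge0\}$. Condition 2 gives
$$\big|n^{1/2}S_a(x_u)-gu-X_a-n^{-1/4}B_a(u)\big|\le\eta(1+|u|),\qquad |u|\le\ell.\tag{2.1}$$

The first lemma collects standard facts in a form valid for both schemes. The coupling in its proof is of the kind used by Bolthausen (1984) and Goldstein (2005).

LEMMA 2.1. (i) *Let $W=\sum_{h,i}(1+a_{hi})\psi(M_{hi})$, where $|\psi|\le\varepsilon$. For $t>0$ and $q\ge1$,*
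$$P\{|W-EW|\ge t\}\le2e^{-ct^2/(n\varepsilon^2)},\qquad \|W-EW\|_q\le C\Big[\Big(\sum_{h,i}E\psi(M_{hi})^2\Big)^{1/2}+\varepsilon\Big].$$

(ii) *Let $W=\sum_{h,i}\psi_{hi}(M_{hi})$, where $|\psi_{hi}|\le\varepsilon\to0$. If $\operatorname{Var}W\to s^2<\infty$, then $W-EW\to_dN(0,s^2)$.*

PROOF. (i) Under (I) these are Hoeffding's inequality and the integrated form of Bernstein's inequality. Draws without replacement from a list of real numbers are negatively associated [Joag-Dev and Proschan (1983)]. Since $1+a_{hi}\ge0$, it follows under (II) that $Ee^{tW}$ is at most the product of the moment generating functions of the summands, for every real $t$. Both inequalities therefore remain valid.

(ii) Under (I) apply Lyapunov's theorem. Under (II), regard the sample in stratum $h$ as the first $n_h$ entries of a uniform permutation of the $N_h$ units, and let $W_h$ be its contribution to $W$. Transpose two distinct positions chosen uniformly at random, and let $\Delta$ be the change in $W$. Then $|\Delta|\le4\varepsilon$, the pair $(W,W+\Delta)$ is exchangeable, and the conditional mean of $\Delta$ given all the permutations is $-2(W_h-EW_h)/(N_h-1)$. Consequently
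$$E[(W_h-EW_h)e^{itW}]=\frac{N_h-1}4E\big[\Delta(e^{it(W+\Delta)}-e^{itW})\big],\qquad \frac{N_h-1}4E\Delta^2=\operatorname{Var}W_h.$$

The variable $\Delta$ depends only on the two positions and the two units occupying them. We may choose these first, take an independent uniform permutation, and move the two units into place by at most two transpositions. Thus there is a copy $W^\circ$ of $W$, independent of $\Delta$, with $|W-W^\circ|\le8\varepsilon$. It follows that
$$|e^{it(W+\Delta)}-e^{itW}-it\Delta e^{itW^\circ}|\le12\varepsilon t^2|\Delta|.$$
Summing over $h$, we find that the characteristic function $\phi$ of $W-EW$ satisfies
$$|\phi'(t)+t\phi(t)\operatorname{Var}W|\le12\varepsilon t^2\operatorname{Var}W.$$
Integration gives $|\phi(t)-e^{-t^2\operatorname{Var}W/2}|\le4\varepsilon|t|^3\operatorname{Var}W\to0$. □

LEMMA 2.2. *Assume Conditions 1 and 2. Let $q\ge4$, $1\le j\le\ell$ and $\eta+n^{-1/2}\le\varepsilon\le1$. Then*
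$$\Big\|\sup_{u,u'\in[-j,j],\ |u-u'|\le\varepsilon j}|B_a(u)-B_a(u')|\Big\|_q\le Cj(\varepsilon^{1/4}+n^{1/4}\eta).\tag{2.2}$$
*Moreover, $B_a^*=\sup_{|u|\le\ell}|B_a(u)|/(1+|u|)^2$ satisfies*
$$\|B_a^*\|_q\le C(1+n^{1/4}\eta).\tag{2.3}$$

PROOF. Let $l_1$ be the largest integer with $2^{-l_1}\ge\eta+n^{-1/2}$. For $0\le l\le l_1$, divide $[-j,j]$ into $2^{l+1}$ equal cells. By Condition 2, a cell $[u,u']$ of level $l$ satisfies
$$\mu(u,u'):=n^{1/2}[F(x_{u'})-F(x_u)]\le b_2j2^{-l}+4\eta j\le Cj2^{-l}.$$
Apply Lemma 2.1(i) to $\psi(M)=n^{3/4}[M(x_{u'})-M(x_u)]$. Here $0\le\psi\le b_0n^{-1/4}$ and $\sum E\psi(M_{hi})^2\le b_0\mu(u,u')$, so
$$\|B_a(u')-B_a(u)\|_q\le Cj2^{-l/2}.$$
Let $Z_l$ be the largest absolute increment of $B_a$ between the endpoints of a cell of level $l$. Then
$$\|Z_l\|_q\le Cj2^{-l/2+l/q}\le Cj2^{-l/4}.$$
For $t$ in a cell $[u,u']$ of level $l_1$, monotonicity of $S_a$ and $F$ gives
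$$|B_a(t)-B_a(u)|\le Z_{l_1}+n^{1/4}\mu(u,u')\le Z_{l_1}+Cj(n^{1/4}\eta+n^{-1/4}).$$

Let $l_0\le l_1$ be the largest integer with $2^{-l_0}\ge\varepsilon$. Two points at distance at most $\varepsilon j$ lie in the same or adjacent cells of level $l_0$. Link each point to the left endpoints of its cells at levels $l_1,\dots,l_0$. The supremum in (2.2) is then at most
$$C\sum_{l=l_0}^{l_1}Z_l+Cj(n^{1/4}\eta+n^{-1/4}).$$
Since $n^{-1/4}\le\varepsilon^{1/4}$, this proves (2.2).

Finally, $B_a(0)=0$, so (2.2) with $\varepsilon=1$ gives
$$E(B_a^*)^q\le\sum_{j=1}^\ell j^{-2q}E\sup_{|u|\le j}|B_a(u)|^q\le C(1+n^{1/4}\eta)^q.\qquad\square$$

Let $\bar B_a(u)=B_a(u)I(|u|\le\ell)$, and let $\mathcal B$ be the space of Borel functions $x$ on $\mathbb R$ with finite norm $\sup_u|x(u)|/(1+|u|)^3$.

COROLLARY 2.1. *Assume Conditions 1 and 2 with $\eta=o(n^{-1/4})$. For any sequence $a=a_k$, the processes $\bar B_a$ are asymptotically tight in $\mathcal B$, and their subsequential limits have continuous paths.*

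PROOF. The process $\bar B_a(u)/(1+|u|)^3$ is bounded by $B_a^*$ everywhere and by $B_a^*/j$ outside $[-j,j]$. By (2.2) and (2.3), its marginals are tight and it is asymptotically uniformly equicontinuous in probability for the totally bounded metric $|\arctan u-\arctan u'|$. These properties imply the assertion [van der Vaart and Wellner (1996), Theorem 1.5.7 and Addendum 1.5.8]. □

Define $T_a$ and the remainder $R_a$ by
$$T_a=n^{1/2}(\hat\theta_a-\theta)=(-X_a+R_a)/g,\tag{2.4}$$
and put $\bar R_a=R_aI(|T_a|<\ell)$.

THEOREM 2.1. *Assume Conditions 1 and 2, and let $q\ge1$.*

(i) *$P\{|T_a|\ge u\}\le Ce^{-cu^2}$ for $0\le u\le\ell$, and $\|\bar R_a\|_q\le C(n^{-1/4}+\eta)$.*

(ii) *If Condition 3 holds, then $E_*|R_a-\bar R_a|^q=o_p(n^{-q})$ and*
$$(E_*|R_a-R_0|^q)^{1/q}=O_p(n^{-1/4}+\eta).$$

(iii) *If $\eta=o(n^{-1/4})$, then for any sequence $a=a_k$,*
$$n^{1/4}\bar R_a=-\bar B_a(-X_a/g)+o_p(1).$$

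REMARKS.

1. Part (iii) is a survey version of the description of the Bahadur remainder due to Kiefer (1967).
2. By (i), $P\{\max_a|T_a|\ge\ell\}\le Cme^{-c\ell^2}$. Hence Condition 3 holds whenever $\log m=o(\log^2n)$, without any assumption on the tails of $F$.

PROOF. (i) We may take $u\ge2$. If $T_a\ge u$, then $S_a(x_{u/2})<0$, whereas $n^{1/2}ES_a(x_{u/2})\ge b_1u/4$. If $T_a\le-u$, then $S_a(x_{-u/2})\ge0$, whereas $n^{1/2}ES_a(x_{-u/2})\le-b_1u/4$. Lemma 2.1(i) gives the tail bound.

Since $S_a(\hat\theta_a-)\le0\le S_a(\hat\theta_a)$, (2.1) shows that on $\{|T_a|<\ell\}$,
$$n^{-1/4}B_a(T_a-)-\eta(1+|T_a|)\le-R_a\le n^{-1/4}B_a(T_a)+\eta(1+|T_a|).\tag{2.5}$$
Therefore
$$|\bar R_a|\le(n^{-1/4}B_a^*+\eta)(1+|T_a|)^2I(|T_a|<\ell).$$
The moment bound follows from (2.3), the tail bound and the Cauchy–Schwarz inequality.

(ii) With probability tending to 1, $\max_a|R_a|\le Cn^{K+1/2}$. Also, $E_*I(|T_a|\ge\ell)$ has expectation at most $Ce^{-c\ell^2}$, which decays faster than any power of $n$. This proves the first assertion. The second follows from it, (i), and $P\{R_0\ne\bar R_0\}\to0$.

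(iii) By (i) and Lemma 2.1(i), $T_a=-X_a/g+o_p(1)$ and $X_a=O_p(1)$. Now apply (2.2) to both sides of (2.5). □

**3. Second-order representations for BRR variance estimators.** Put
$$D_a=X_a-X_0=n^{1/2}\sum_{h,i}a_{hi}U_{hi}(\theta),\qquad v_L=\frac{E_*D_a^2}{\lambda g^2}.$$
Thus $v_L$ is the replication estimator for the linear part of $\hat\theta$. By Lemma 2.1(i), $\|D_a\|_q\le C$ for each $q$. By (2.4),
$$\lambda g^2(v_R-v_L)=-2E_*[D_a(R_a-R_0)]+E_*(R_a-R_0)^2.\tag{3.1}$$
The accuracy of $v_R$ is governed by the cross product term. To describe it, let $\varphi$ be the standard normal density and define
$$\hat g=\frac1\delta\int\varphi\Big(\frac{x-\hat\theta}\delta\Big)\,d\hat F(x),\qquad \delta=(\lambda v/n)^{1/2}.$$

THEOREM 3.1. *Let $\mathbf T$ be any plan satisfying* (1.1), *and assume Conditions 1–3 under scheme* (I) *or* (II).

(i) *We have*
$$v_R=v_L+O_p(n^{-1/4}+\eta),\tag{3.2}$$
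$$v_R=v+O_p\big(n^{-1/4}+\eta+(\Lambda/n)^{1/2}\big).\tag{3.3}$$

(ii) *If also Condition 4 holds and $\Lambda=o(n^{1/2})$, then*
$$\frac{v_R}v-1=-2\Big(\frac{\hat g}g-1\Big)+o_p(n^{-1/4}).\tag{3.4}$$

*Both* (3.3) *and* (3.4) *remain true with $\tilde v_R$ in place of $v_R$.*

REMARKS.

1. For balanced subsampling, $\lambda v_L/n$ is the leading term in Theorem 3.1 of Shao and Wu (1992), whose remainder corresponds to $o_p(1)$ in (3.2). Part (i) gives a rate and needs no balance. Part (ii) identifies the next term.
2. By (1.3), every balanced plan meets the requirement on $\Lambda$. The right side of (3.4) involves the plan only through $\sigma$. Under Conditions 1–4, a Hadamard plan and the set of all $2^L$ half-samples therefore give estimators that differ by $o_p(n^{-1/4})$.
3. By Lemma 3.3 below, (3.4) is equivalent to $v_R=\sigma^2/(\lambda\hat g^2)+o_p(n^{-1/4})$. Thus BRR implicitly estimates the density with a Gaussian kernel. When $\lambda_h=\lambda(1-f_h)$, the bandwidth is $\lambda^{1/2}$ standard errors of $\hat\theta$.

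We need three lemmas. They use the following consequences of exchangeability within strata. For functions $\psi,\psi'$ of a psu, let
$$\omega_h=\tfrac12E\big\{[\psi(M_{h1})-\psi(M_{h2})][\psi'(M_{h1})-\psi'(M_{h2})]\big\}.$$
If $a$ and $a'$ sum to zero in each stratum, then
$$\begin{aligned}
\operatorname{Cov}\Big(\sum\psi(M_{hi}),\sum\psi'(M_{hi})\Big)&=\sum_hn_h(1-f_h)\omega_h,\\
\operatorname{Cov}\Big(\sum\psi(M_{hi}),\sum a_{hi}\psi'(M_{hi})\Big)&=0,\\
\operatorname{Cov}\Big(\sum a_{hi}\psi(M_{hi}),\sum a'_{hi}\psi'(M_{hi})\Big)&=\sum_{h,i}\omega_ha_{hi}a'_{hi}.
\end{aligned}\tag{3.5}$$
In particular, $ED_a^2=\sigma^2$ for every $a\in\mathbf T$, and $Ev_L=v$.

LEMMA 3.1. *Under Conditions 1 and 2, $E|v_L-v|\le C(\Lambda/n)^{1/2}$ and $E(E_*D_a)^2\le C\Lambda/n$.*

PROOF. Let $\xi_{hi}=n^{1/2}U_{hi}(\theta)$, so that $|\xi_{hi}|\le b_0n^{-1/2}$. Let $G=(\xi^\top\Gamma\xi)^{1/2}=(E_*D_a^2)^{1/2}$. As a function of $\xi$, $G$ is convex and has a subgradient $\nabla$ with $|\nabla|^2\le\Lambda$. We use the standard variance argument for convex functions [Boucheron, Lugosi and Massart (2013), Chapter 3].

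Under (I), replacing $\xi_{hi}$ by an independent copy decreases $G$ by at most $2b_0n^{-1/2}|\nabla_{hi}|$. The one-sided Efron–Stein inequality gives $\operatorname{Var}G\le4b_0^2\Lambda/n$.

Under (II), we use the fact that the random transposition walk on $N$ objects has spectral gap $2/N$ [Diaconis and Shahshahani (1981)]. Equivalently, any function $G$ of a uniform permutation $\pi$ satisfies
$$\operatorname{Var}G(\pi)\le N^{-1}\sum_{i<j}E[G(\pi)-G(\pi^{ij})]_+^2,$$
where $\pi^{ij}$ has positions $i$ and $j$ transposed. Put $\nabla_{hi}=0$ for $n_h<i\le N_h$. A transposition in stratum $h$ decreases our $G$ by at most $2b_0n^{-1/2}|\nabla_{hi}-\nabla_{hj}|$, and
$$N_h^{-1}\sum_{i<j}(\nabla_{hi}-\nabla_{hj})^2\le\sum_i\nabla_{hi}^2.$$
By independence, $\operatorname{Var}G$ is at most the sum over $h$ of its expected conditional variances given the other strata. So again $\operatorname{Var}G\le4b_0^2\Lambda/n$.

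Since $EG^2=\sigma^2\le C$, we obtain $E|G^2-\sigma^2|\le3\sigma(\operatorname{Var}G)^{1/2}$, which proves the first assertion.

For $\bar a=E_*a$, we have $|\bar a|^4=(E_*\bar a^\top a)^2\le\Lambda|\bar a|^2$. By (3.5), $E(E_*D_a)^2\le C|\bar a|^2/n\le C\Lambda/n$. □

The next lemma says that two typical replicates are asymptotically independent, both at $\theta$ and locally around it. Passing from pairs to a law of large numbers is a device of Hoeffding (1952). Near orthogonality is used in a similar way by Diaconis and Freedman (1984). Write $E_{**}$ for the average over $(a,a')\in\mathbf T\times\mathbf T$.

LEMMA 3.2. *Assume Conditions 1, 2 and 4 and $\Lambda=o(n^{1/2})$. There are sets $\mathbf G\subset\mathbf T\times\mathbf T$, containing a proportion $1-o(1)$ of all pairs, with the following property. For any sequence $(a,a')\in\mathbf G$, every subsequence has a further subsequence along which $g$ and $\sigma$ converge and*
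$$(X_0,D_a,D_{a'},\bar B_0,\bar B_a-\bar B_0,\bar B_{a'}-\bar B_0)\to_d(X,D,D',B,A,A')$$
*in $\mathbb R^3\times\mathcal B^3$. The six limits are independent centered Gaussian elements, the three processes are continuous, and $D$ and $D'$ have variance $\lim\sigma^2$.*

PROOF. Let
$$\zeta(M)=n^{1/2}[M(\theta)-pM(\infty)],\qquad \chi_u(M)=n^{3/4}[M(x_u)-M(\theta)].$$
Then $X_0$ and $B_0(u)$ are the centered sums of $\zeta(M_{hi})$ and $\chi_u(M_{hi})$. The variables $D_a$ and $B_a(u)-B_0(u)$ are the corresponding sums with coefficients $a_{hi}$. For fixed $u$,
$$|\zeta|\le b_0n^{-1/2},\qquad |\chi_u|\le b_0n^{-1/4},\qquad \sum_hn_hE|\chi_u(M_{h1})|=O(n^{1/4}).$$
In (3.5) we have $|\omega_h|\le2\sup|\psi|\,E|\psi'(M_{h1})|$.

For $(\psi,\psi')=(\zeta,\chi_u)$, this gives $\sum_hn_h|\omega_h|=O(n^{-1/4})$. Hence all covariances between the three scalars and the three processes tend to zero. By the second line of (3.5), $X_0$ and $B_0$ are uncorrelated with the other four elements.

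It remains to consider covariances between the two replicates, with $(\psi,\psi')=(\zeta,\zeta)$ or $(\chi_u,\chi_{u'})$. In both cases
$$\max_h|\omega_h|=O(n^{-1/2}),\qquad \sum_hn_h|\omega_h|=O(1).$$
Averaging first over $a'$, we obtain
$$E_{**}\Big(\sum_{h,i}\omega_ha_{hi}a'_{hi}\Big)^2\le\Lambda\sum_hn_h\lambda_h\omega_h^2=O(\Lambda n^{-1/2})\to0.$$
Markov's inequality and a diagonal argument give sets $\mathbf G$ of proportion $1-o(1)$ on which each of these covariances, for rational $u$ and $u'$, tends to zero uniformly.

Take any sequence in $\mathbf G$. Pass to a subsequence along which $g$, $\sigma$ and all covariances at rational arguments converge. Lemma 2.1(ii) and the Cramér–Wold device give jointly Gaussian limits at rational arguments, with the six components uncorrelated. Corollary 2.1 supplies tightness and continuity. □

Put $\beta=\sigma/g=n^{1/2}\delta$ and
$$J=\int z\varphi(z)\bar B_0(-X_0/g+\beta z)\,dz.\tag{3.6}$$

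LEMMA 3.3. *Under Conditions 1, 2 and 4, $\|J\|_q\le C$ for each $q$, and*
$$\hat g/g-1=n^{-1/4}J/\sigma+o_p(n^{-1/4}).$$

PROOF. The moment bound follows from $|J|\le CB_0^*(1+|X_0|)^2$. Integration by parts gives
$$\hat M\hat g=\beta^{-1}\int z\varphi(z)\,n^{1/2}S_0(x_{T_0+\beta z})\,dz.$$
With probability tending to 1, $|T_0|\le\ell/2$. Since $|S_0|\le b_0$, the region $|T_0+\beta z|>\ell$ then contributes at most $Cn^{1/2}e^{-c\ell^2}$. On the remaining region use (2.1). As $\int z\varphi(z)\,dz=0$ and $\int z^2\varphi(z)\,dz=1$,
$$\hat M\hat g=g+n^{-1/4}\beta^{-1}\int z\varphi(z)\bar B_0(T_0+\beta z)\,dz+o_p(n^{-1/4}).$$
The substitution $u=T_0+\beta z$ shows that the last integral is Lipschitz in $T_0$ on bounded sets, with constant $O(B_0^*)$. It therefore equals $J+o_p(1)$. Finally, $\hat M=1+O_p(n^{-1/2})$ by Lemma 2.1(i). □

PROOF OF THEOREM 3.1. (i) Relation (3.2) follows from (3.1), Theorem 2.1(ii) and the Cauchy–Schwarz inequality. Lemma 3.1 then gives (3.3). Also,
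$$\lambda g^2(v_R-\tilde v_R)=[E_*(D_a-R_a+R_0)]^2=O_p(\Lambda/n+n^{-1/2}+\eta^2),$$
so both assertions about $\tilde v_R$ follow from those about $v_R$.

(ii) Put $Y_a=-n^{1/4}D_a(\bar R_a-\bar R_0)$. By Theorem 2.1(i), $\|Y_a\|_4\le C$. By (3.1), Theorem 2.1(ii) and Lemma 3.1,
$$v_R/v-1=2n^{-1/4}\sigma^{-2}E_*Y_a+o_p(n^{-1/4}).$$
In view of Lemma 3.3, it suffices to prove that
$$E(E_*Y_a+\sigma J)^2=E_{**}E[(Y_a+\sigma J)(Y_{a'}+\sigma J)]\to0.\tag{3.7}$$
The inner expectation is bounded uniformly in $(a,a')$. We therefore need only show that it tends to zero along every convergent subsequence described in Lemma 3.2. We keep the letters $g,\sigma,\beta$ for their limits and write $T=-X/g$.

By Theorem 2.1(iii) and the continuous mapping theorem, $(Y_a,Y_{a'},J)\to_d(Y,Y',J_\infty)$, where
$$Y=D[(B+A)(T-D/g)-B(T)],\qquad J_\infty=\int z\varphi(z)B(T+\beta z)\,dz,$$
and $Y'$ is defined like $Y$ from $(D',A')$.

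Given $(X,B)$, the variables $Y$ and $Y'$ are independent. The process $A$ is centered and independent of $(X,B,D)$, and $D\sim N(0,\sigma^2)$ is independent of $(X,B)$. Hence
$$E(Y\mid X,B)=E[DB(T-D/g)\mid X,B]=-\sigma J_\infty,$$
and the same holds for $Y'$. Thus $E[(Y+\sigma J_\infty)(Y'+\sigma J_\infty)]=0$. The products in (3.7) are bounded in $L^2$, so their expectations converge to this value. This proves (3.7). □

**4. Limit distribution of BRR variance estimators.** We first give the general result and then two applications.

4.1. *Asymptotic normality.*

THEOREM 4.1. *Assume Conditions 1–5. If $\mathbf T$ is balanced, or more generally if $\Lambda=o(n^{1/2})$, then*
$$\frac{n^{1/4}}\kappa\Big(\frac{v_R}v-1\Big)\to_dN(0,1),\qquad \kappa^2=\frac{2\gamma}{\pi^{1/2}g\sigma}.\tag{4.1}$$
*The same holds for $\tilde v_R$.*

REMARKS.

1. Suppose that under (I) the weights are nonrandom and the number of observations per psu is bounded. Suppose that near $\theta$ the $y_{hij}$ have uniformly bounded, equicontinuous densities $g_{hij}$, and pairs within a psu have uniformly bounded joint densities. The variance of $M_{hi}(x_{u'})-M_{hi}(x_u)$ is then $\sum_jw_{hij}^2P\{x_u<y_{hij}\le x_{u'}\}+O(n^{-3})$. So Conditions 1 and 2 imply Condition 5 with
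$$\gamma=n\sum_{h,i,j}w_{hij}^2g_{hij}(\theta).$$
The lower bound on $\gamma$ follows from $F'(\theta)^2\le C\gamma$, a consequence of the Cauchy–Schwarz inequality.
2. For half-sampling of i.i.d. observations, $\kappa^2=2[\pi p(1-p)]^{-1/2}$. This is the value that Hall and Martin (1988) found for the bootstrap.

PROOF. By Theorem 3.1 and Lemma 3.3,
$$n^{1/4}(v_R/v-1)=-2J/\sigma+o_p(1).$$
Take a subsequence as in Lemma 3.2 along which $\gamma$ also converges. By Condition 5, $B$ is $\gamma^{1/2}$ times a two-sided Brownian motion, independent of $T=-X/g$. Given $T$, the process $B(T+\beta z)-B(T)$ is therefore distributed as $(\gamma\beta)^{1/2}\mathbb W(z)$, where $\mathbb W$ is a standard two-sided Brownian motion. Now
$$\int z\varphi(z)\mathbb W(z)\,dz=\int\varphi\,d\mathbb W\sim N\big(0,(2\pi^{1/2})^{-1}\big).$$
Hence $-2J_\infty/\sigma$ is centered normal with variance $4\gamma\beta/(2\pi^{1/2}\sigma^2)=\kappa^2$. □

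4.2. *Stratified simple random sampling.* In the model of Shao and Wu (1992), stratum $h$ consists of $N_h$ independent values from a distribution $H_h$. The strata are independent, and $N=\sum_hN_h\ge ck$. Elements are sampled without replacement and have weights $W_h/n_h$, where $W_h=N_h/N$.

Let $H=\sum_hW_hH_h$ and $\vartheta=H^{-1}(p)$, and let $\tilde F_h$ be the distribution function of the $N_h$ values in stratum $h$. The target is
$$v_0=\frac n{H'(\vartheta)^2}\sum_h\frac{W_h^2(N_h-n_h)}{n_h(N_h-1)}\tilde F_h(\vartheta)[1-\tilde F_h(\vartheta)].$$
Their assumptions imply the following.

(a) $n\to\infty$ and $nW_h/n_h\le b_0$.

(b) In a neighborhood of $\vartheta$ of fixed radius, $b_1\le H'\le b_2$, and $H'$ has a modulus of continuity $\Omega$ that does not depend on $k$, with $\Omega(0+)=0$.

(c) $\mathbf T$ is a balanced set of subsamples with $n_h\le\tau r_h$.

(d) For some constant $c_0$, $\limsup H(-c_0)<p/\tau$ and $\liminf H(c_0)>1-(1-p)/\tau$.

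Put $e=\sum_hW_h|\lambda_h/\lambda-(1-n_h/N_h)|$. The conditions on the resample sizes in their Theorems 4.1 and 4.2 give $e\to0$. For sampling without replacement, part (i) below therefore contains those theorems and adds a rate. The limit law in part (ii) is unconditional.

COROLLARY 4.1. *Assume* (a)–(d). *The following hold for both $v_R$ and $\tilde v_R$.*

(i) *For almost every sequence of finite populations, under the sampling design,*
$$v_R-v_0=O_p\Big(n^{-1/4}\big[1+(n/N)\log N\big]^{1/2}+\Omega(2n^{-1/2}\log n)+e\Big).$$

(ii) *Suppose also that $\Omega(t)=O(t^\alpha)$ for some $\alpha>1/2$, that the $H_h'$ are uniformly bounded and equicontinuous near $\vartheta$, that $e=o(n^{-1/4})$, and that $\liminf Ev_0>0$. Under the joint law of population and sample,* (4.1) *holds with $v_0$ in place of $v$ and*
$$g=H'(\vartheta),\qquad \gamma=n\sum_h\frac{W_h^2}{n_h}H_h'(\vartheta),\qquad \sigma^2=n\sum_h\frac{\lambda_hW_h^2}{n_h}H_h(\vartheta)[1-H_h(\vartheta)].$$

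PROOF. (i) Given the population, we are in scheme (II) with $F=\sum_hW_h\tilde F_h$. Condition 1 is (a). Hoeffding's inequality and the Borel–Cantelli lemma give $\theta-\vartheta=O(N^{-1/2}\log^{1/2}N)$ a.s. Thus eventually $|\theta-\vartheta|\le n^{-1/2}\log n$.

Apply Bernstein's inequality, with error probability $O(N^{-4})$, to each pair of points of a grid of mesh $1/N$ in a fixed-radius neighborhood of $\vartheta$. Monotonicity and the Borel–Cantelli lemma show that a.s., for large $k$ and all $x,x'$ in that neighborhood,
$$|(F-H)(x')-(F-H)(x)|\le C\Big[\Big(\frac{|x'-x|\log N}N\Big)^{1/2}+\frac{\log N}N\Big].$$
In particular, the jumps of $F$ there, and hence $|F(\theta)-p|$, are $O(N^{-1}\log N)$. Since $n^{1/2}N^{-1}\log N\to0$, Condition 2 holds with $g=H'(\vartheta)$ and
$$\eta=\Omega(2n^{-1/2}\log n)+C(n^{1/2}N^{-1}\log N)^{1/2}.$$

A subsample gives each set at most $\tau$ times its mass under $\hat F$. Also, $\hat F(\pm c_0)-H(\pm c_0)=o_p(1)$ a.s. By (d), all $\hat\theta_a$ and $\theta$ lie in $[-c_0,c_0]$ with probability tending to 1, as in Lemma 3.3 of Shao and Wu (1992). This gives Condition 3.

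Finally,
$$|v-v_0|\le Ce+C|F(\theta)-F(\vartheta)|=O(e+n^{-1/2}\log n).$$
The assertion follows from (3.3) and (1.3).

(ii) Under the joint law the observations are independent, with $y_{hi}\sim H_h$. We are thus in scheme (I) with $F=H$ and $\theta=\vartheta$. Conditions 1 and 2 hold with $\eta=o(n^{-1/4})$, Condition 3 holds as above, and Condition 5 follows from Remark 1 after Theorem 4.1.

The variable $\tilde F_h(\vartheta)[1-\tilde F_h(\vartheta)]N_h/(N_h-1)$ is unbiased for $H_h(\vartheta)[1-H_h(\vartheta)]$. Hence $v=Ev_0+O(e)$, which completes Condition 4. Changing one population value changes $v_0$ by $O(1/N)$, so $\operatorname{Var}v_0=O(1/N)$ by the Efron–Stein inequality. Thus $v_0=v+o_p(n^{-1/4})$, and Theorem 4.1 applies. □

4.3. *Comparison with Woodruff's method.* Suppose that $\lambda_h=\lambda(1-f_h)$. By (3.5), $\sigma_0^2=\operatorname{Var}X_0$ equals $\sigma^2/\lambda$, and $v=\sigma_0^2/g^2$. For a fixed $z>0$ and an estimator $\hat\sigma_0$, Woodruff's interval gives the variance estimator
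$$v_W=\frac n{4z^2}\big[\hat F^{-1}(p+z\hat\sigma_0n^{-1/2})-\hat F^{-1}(p-z\hat\sigma_0n^{-1/2})\big]^2.$$

THEOREM 4.2. *Assume the conditions of Theorem 4.1, $\lambda_h=\lambda(1-f_h)$ and $\hat\sigma_0=\sigma_0+o_p(n^{-1/4})$. Then $n^{1/4}(v_W/v-1)/\kappa_W\to_dN(0,1)$, where $\kappa_W^2=2\gamma/(zg\sigma_0)$. Consequently*
$$\frac{\kappa^2}{\kappa_W^2}=\frac z{(\pi\lambda)^{1/2}}.\tag{4.2}$$

PROOF. Write the two endpoints as $x_{T_\pm}$. They are the first points at which $n^{1/2}S_0$ reaches
$$\pm z\hat\sigma_0\hat M=\pm z\sigma_0+o_p(n^{-1/4}).$$
By (2.1) and monotonicity, $T_\pm=O_p(1)$. The argument for (2.5), together with (2.2), gives
$$gT_\pm=-X_0\pm z\sigma_0-n^{-1/4}\bar B_0\big((-X_0\pm z\sigma_0)/g\big)+o_p(n^{-1/4}).$$
Hence
$$n^{1/4}\Big(\frac{v_W}v-1\Big)=-\frac{\bar B_0((-X_0+z\sigma_0)/g)-\bar B_0((-X_0-z\sigma_0)/g)}{z\sigma_0}+o_p(1).$$
As in the proof of Theorem 4.1, the numerator is asymptotically centered normal with variance $2\gamma z\sigma_0/g$. □

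The ratio (4.2) does not involve $p$ or the population. For half-samples ($\lambda=1$), BRR has the smaller limiting variance exactly when $z<\pi^{1/2}$, that is, when Woodruff's interval has nominal level below about 92.4%. At $z=1.96$ the ratios are as follows.

| Replicates | $\lambda$ | $\kappa^2/\kappa_W^2$ |
|---|---|---|
| Fay's method with factors $1\pm\frac12$ | 1/4 | 2.21 |
| Half-samples | 1 | 1.11 |
| One psu retained out of three | 2 | 0.78 |

**5. The number of replicates and random subsampling.** With two psu's per stratum, full balance requires at least $n/2$ half-samples. Theorem 4.1 allows far fewer.

Take a Hadamard matrix $(\varepsilon_{sj})$ of order $m\le2n$ with one constant column. Assign the strata as evenly as possible to the other $m-1$ columns, stratum $h$ to column $j(h)$. In replicate $s$, put $a_{h1}=-a_{h2}=\varepsilon_{sj(h)}$. This is a partially balanced plan of the type studied by Lee (1972).

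COROLLARY 5.1. *Let $n_h=2$ for all $h$, and assume Conditions 1, 2, 4 and 5. If $m/n^{1/2}\to\infty$, the plan just described satisfies* (3.4) *and* (4.1).

PROOF. The matrix $\Gamma$ is block diagonal, with one block for each column used. Each block has rank one and entries $\pm1$. Hence $\Lambda=2\lceil L/(m-1)\rceil=o(n^{1/2})$. Condition 3 holds because $m\le2n$. □

The order $n^{1/2}$ cannot be reduced. Let $\rho(a,a')$ be the correlation between $D_a$ and $D_{a'}$, and define
$$\nu=1/E_{**}\rho(a,a')^2.$$
This is a Satterthwaite-type number of degrees of freedom. The diagonal pairs show that $\nu\le m$.

THEOREM 5.1. *Let $\mathbf T$ be any plan satisfying* (1.1). *Assume scheme* (I), *Conditions 1–3 and $\liminf v>0$.*

(i) *$v_R/v\to1$ in probability if and only if $\nu\to\infty$.*

(ii) *If $\eta=O(n^{-1/4})$, then $v_R/v-1=O_p(n^{-1/4})$ if and only if $\liminf\nu/n^{1/2}>0$. In particular, this rate fails whenever $m=o(n^{1/2})$.*

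PROOF. Number the psu's $1,\dots,n$. Let $\xi_i=n^{1/2}[U_i(\theta)-EU_i(\theta)]$ and $s_i=E\xi_i^2$. The $\xi_i$ are independent and bounded by $Cn^{-1/2}$, and $|\Gamma_{ij}|\le C$. We have
$$E_*D_a^2-\sigma^2=\sum_i\Gamma_{ii}(\xi_i^2-s_i)+Q,\qquad Q=2\sum_j\xi_jZ_j,\qquad Z_j=\sum_{i<j}\Gamma_{ij}\xi_i.$$
The diagonal sum has variance $O(1/n)$. So (3.2) gives
$$v_R/v-1=Q/\sigma^2+O_p(n^{-1/4}+\eta).\tag{5.1}$$
Since $\sum_{i,j}\Gamma_{ij}^2s_is_j=E_{**}(\sum_is_ia_ia_i')^2=\sigma^4/\nu$,
$$EQ^2=2\sigma^4/\nu+O(1/n).\tag{5.2}$$
This proves sufficiency in both parts.

For necessity, put $t_j=EZ_j^2\le C$. Then $EQ^2=4\sum_js_jt_j$ and $EZ_j^4\le3t_j^2+Ct_j/n$. Rosenthal's inequality for martingales [Burkholder (1973)] gives
$$EQ^4\le CE\Big(\sum_js_jZ_j^2\Big)^2+C\sum_jE\xi_j^4\,EZ_j^4.$$
By Minkowski's inequality, the first term is at most $C[\sum_js_j(t_j+1/n)]^2$. The second is at most $Cn^{-1}\sum_js_jt_j$. Hence
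$$EQ^4\le C(EQ^2+1/n)^2.$$
Along any subsequence with $\nu=o(n)$, (5.2) and the Paley–Zygmund inequality now give
$$P\{|Q|\ge c\nu^{-1/2}\}\ge c.$$
By (5.1), consistency fails along a subsequence with bounded $\nu$. Under the assumption in (ii), the rate $n^{-1/4}$ fails along a subsequence with $\nu=o(n^{1/2})$. □

Finally, suppose that $m^*$ replicates are drawn uniformly with replacement from $\mathbf T$, independently of the data. For example, $\mathbf T$ may consist of all subsamples of given sizes. Let $v_R^*$ be the resulting estimator. Shao and Wu (1992, Section 5) proved consistency of such estimators as $m^*\to\infty$. The following result gives the limit law at every rate of growth.

THEOREM 5.2. *If $\mathbf T$ satisfies the conditions of Theorem 4.1 and $m^*\to\infty$, then*
$$\frac{v_R^*/v-1}{(2/m^*+\kappa^2n^{-1/2})^{1/2}}\to_dN(0,1).$$

PROOF. Put $Z_a=(D_a-R_a+R_0)^2/\sigma^2$. Given the data, $v_R^*/v$ is the mean of $m^*$ independent draws from these values. Their mean is $E_*Z_a=v_R/v$, which tends to 1 in probability. By Theorem 2.1(ii),
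$$E_*Z_a^3=O_p(1),\qquad E_*Z_a^2=E_*D_a^4/\sigma^4+o_p(1).$$
Lemma 3.2 and the moment bounds on $D_a$ give
$$E(E_*D_a^4-3\sigma^4)^2=E_{**}E[(D_a^4-3\sigma^4)(D_{a'}^4-3\sigma^4)]\to0.$$
Thus the conditional variance of one draw tends to 2 in probability.

By the Berry–Esseen theorem, the conditional distribution of $(m^*/2)^{1/2}(v_R^*-v_R)/v$ converges in probability to $N(0,1)$. The variable $n^{1/4}(v_R/v-1)/\kappa$ is a function of the data and is asymptotically $N(0,1)$ by Theorem 4.1. The two variables therefore converge jointly to independent standard normals, and the result follows. □
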